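# The Training Loss Is Not Enough: Why Wrappers Need Out-of-Bag Data in Linear CTR Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Differentiable wrappers train a feature selector on out-of-bag data, in the expectation that this overfits less than joint training. We ask whether a good enough regularizer could replace the split. For click-through rate (CTR) models with a linear head, we prove that none can in general. Our lower bounds apply to every rule that sees the data only through the training loss, even when it knows the whole loss function and has unlimited computation.

For cross-entropy, we study the choice among a fixed number of behavior fields with $M$ parameters each. In a weak-signal limit where the useful field lowers the loss by $\Delta$, such rules need order $M/\Delta$ records. A wrapper with one inner step needs order $\sqrt M/\Delta$, which is optimal.

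For squared loss, we give a finite-sample separation. On certain Gaussian mixtures in dimension $M$, a one-step wrapper predicts almost perfectly from a constant number of records. At every sample size between a constant and $\sqrt M$, any linear score computed from the training loss is almost uncorrelated with the label on one of these mixtures.

## 1 Introduction

A CTR predictor stores a large table of item parameters, and a selector decides which of a user's past behaviors should contribute to a prediction [2]. Embedded methods fit both components to one training loss. Wrapper methods fit the predictor on one part of the data and judge the selector on another [3], [4].

Cao, Xu, Yang and Huang [1] made the wrapper differentiable by unrolling a few gradient steps. Their Meta-Wrapper rests on the thesis that out-of-bag data protects the selector from overfitting. They support it with experiments and with a Taylor expansion that exposes an inner product of in-bag and out-of-bag gradients. Two obstacles stand between this evidence and a theorem:

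- **Unlimited competitors.** Outperforming weight decay does not rule out a better penalty, a Bayesian treatment, or a criterion based on curvature.
- **The cost of splitting.** A wrapper trains on fewer records and truncates its inner problem. It must win despite both handicaps.

We address the first obstacle by bounding information. An *in-bag rule* is any procedure whose input is the training loss, viewed as a function of the parameters. We show that this function can conceal what distinguishes signal from sampling noise, while the loss functions of two halves of the same sample reveal it.

Our contributions are the following.

- **A general obstruction.** For discrete features, the training loss can reveal the sum of a weak signal's covariance and the gradient noise covariance while concealing how that sum is divided (Theorem 1).
- **Sharp selection thresholds.** In a model with pooled item histories and cross-entropy, we determine the in-bag threshold, including its leading constant, in a weak-signal limit. The gradient inner product of [1] improves on it by a factor of order $\sqrt M$, and no method gains a larger order (Theorem 2).
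- **An unbounded gap in learning.** Let $\Sigma$ be the second-moment matrix of the features. At fixed accuracy and comparator norm, a one-step wrapper that weights records needs $O(\operatorname{tr}\Sigma^2)$ of them. For squared loss this requires a fourth-moment condition (Theorem 3). With that loss, in-bag rules need $\Omega(\operatorname{tr}\Sigma)$ records in the worst case, even when $\operatorname{tr}\Sigma^2\le25$ (Theorem 4).

The results concern linear heads. They do not cover multilayer heads or softmax-normalized attention. Nor do the lower bounds cover the trajectory of mini-batch SGD, which already uses several loss functions.

## 2 Related Work

### 2.1 Limits of In-Bag Learning

The closest predecessor is the work of Kearns, Mansour, Ng and Ron [5]. They prove a limitation of criteria that combine the training error with a complexity index, and compare these criteria with cross-validation. Zhang, Wainwright and Jordan [6] give lower bounds for coordinate-separable penalties. Amir, Carmon, Koren and Livni [7] show that full-batch first-order methods need more iterations than SGD. These results restrict the criterion or the number of oracle calls. We restrict neither.

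It is classical that overfitting under misspecification depends on the gradient covariance as well as the Hessian [8]–[10]. Heteroskedasticity is known to defeat particular methods, including generalized cross-validation [11] and principal component analysis [12]. In contrast, generalized cross-validation is consistent for ridge regression under random-matrix assumptions [13]. Our constructions also exploit heteroskedasticity. To our knowledge, the resulting lower bounds against all functions of the training loss are new.

### 2.2 Out-of-Bag Learning

Our upper bounds build on known ideas. Products across independent records remove a trace bias in high-dimensional testing [14] and in estimating learnability [15]. The $\sqrt M$ detection boundary is classical [16].

Weighting records through one unrolled step is due to Ren et al. [17]; see [18] for a recent study of its difficulties. Theorem 3 adapts the similarity-function argument of Balcan, Blum and Srebro [19], with a moment condition in place of a bounded kernel.

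## 3 Problem Statement

### 3.1 CTR Prediction With a Linear Head

We observe $n$ independent, identically distributed records $(x_i,y_i)$ with $y_i\in\{0,1\}$. Write $z=(1,x)$ and $w=(b,\theta)$. The loss of a score $t=\langle w,z\rangle$ is

$$\ell(t,y)=\psi(t)-yt .$$

The choice $\psi(t)=\log(1+e^t)$ gives cross-entropy. The choice $\psi(t)=\frac12(t+\frac12)^2$ gives the squared loss $\frac12(t+\frac12-y)^2$. We write $L(w)$ for the population loss and $\widehat L(w)$ for the average over all $n$ records.

This formulation includes feature gates. It also includes unnormalized target attention with an arbitrary scoring network and a linear head, since that score is linear in the pooled counts of (history item, target item) pairs.

### 3.2 In-Bag Rules

**Definition 1.** An *in-bag rule* is a possibly randomized measurable function of $n$ and the entire map $w\mapsto\widehat L(w)$.

Examples include minimizing $\widehat L$ plus any fixed penalty, full-batch training with a loss-based stopping rule, Bayesian posteriors, marginal likelihood, AIC, BIC and Hessian-based sharpness criteria.

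The training loss is determined by

$$\mathcal S=\Big(\text{the multiset }\{x_1,\dots,x_n\},\ \sum_i y_iz_i\Big).\tag{1}$$

For squared loss, it is also determined by the count, sum and Gram matrix of the features within each label class. Our lower bounds give the rule these larger summaries.

### 3.3 Modeling User Interest by Field Selection

Consider $d\ge2$ independent behavior fields, each with a catalog of $M+1$ items. Fix an integer $T\ge8$ and put $q=1/T$.

Field $j$ contains a history of length $T_j$, equal to $1$ or $T$ with equal probability. Its items are independent and uniform. Let $x_j$ be the mean of their one-hot vectors, centered and multiplied by $\sqrt{M+1}$. It lies in an $M$-dimensional space. Given $T_j$, it has mean zero and covariance $I/T_j$.

We define $d+1$ base laws, each with click rate $q$:

- Under $P_0$, the label is independent of the histories.
- Under $P_l$ with $l\ge1$, the click probability is $q^2$ if $T_l=1$ and $q(2-q)$ otherwise.

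Under every base law, the best linear predictor is the constant $w_0=(\operatorname{logit}q,0)$. The gradient of one record at $w_0$ is $g=(q-y)z$. Set

$$v=\frac{q(1-q^2)}2,\qquad r=\frac{2q(2-q)}{1+q}\le4q\le\frac12 .$$

An *instance* is a sequence of laws $P_l+\nu/\sqrt n$. Here $\nu$ is a signed measure of total mass zero on the same finite sample space, and $h=\int g\,d\nu$ is nonzero and supported on a single field $J$. Thus $J$ is the only field correlated with the label. For the finitely many $n$ at which this expression is not a probability law, we use $P_l$.

The *strength* of the instance is $\lambda=\|h\|^2/v$. If $\Delta$ denotes the largest attainable reduction of the loss below $L(w_0)$, then $2n\Delta\to\lambda$. The *share* of this reduction captured by $w$ is

$$2n\,[L(w_0)-L(w)]/\lambda,\quad\text{clipped to }[0,1].$$

## 4 Motivation

Suppose that the gradient of a record has mean $\mu$ and covariance $V$. Then

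$$\mathbb E\|\nabla\widehat L\|^2=\|\mu\|^2+\frac{\operatorname{tr}V}{n},\qquad \mathbb E\langle\nabla L^{(in)},\nabla L^{(out)}\rangle=\|\mu\|^2 ,$$

where $L^{(in)}$ and $L^{(out)}$ are the losses on two disjoint halves. An in-bag rule could imitate the wrapper if it could subtract $\operatorname{tr}V/n$. The following example suggests why it cannot.

**Example 1.** Take eight records with features $-1,-1,1,1,0,0,0,0$ and two clicks. In one dataset, the clicks occur at $-1$ and $1$. In another, both occur at $0$. By (1), the two cross-entropy functions agree at every parameter value. Yet the gradient noise $\sum_i(y_i-\frac14)^2x_i^2$ is $5/4$ in the first dataset and $1/4$ in the second.

Two particular datasets do not give a statistical lower bound. We need populations whose *typical* samples produce the same loss functions but call for different decisions.

## 5 Methodology

We first define two wrapping operators and then compare them with all in-bag rules. Proofs are in the Appendix.

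### 5.1 One-Step Wrapping Operators

Split the sample into halves of size $m=\lfloor n/2\rfloor$.

**Field wrapper.** Use the score $b+\sum_j\sqrt{\phi_j}\langle\theta_j,x_j\rangle$ with gates $\phi_j\ge0$. Initialize $\theta=0$ and fit $b$ to the in-bag click rate. Let $g_j^{(in)}$ and $g_j^{(out)}$ be the gradients of the two ungated losses in field $j$ at this point.

One inner step of size $\beta$ gives the effective weights $-\beta\phi_jg_j^{(in)}$. The outer problem minimizes $L^{(out)}$ over $b$ and $\phi\ge0$. Its initial derivative in $\phi_j$ is $-\beta a_j$, where

$$a_j=\langle g_j^{(in)},g_j^{(out)}\rangle .\tag{2}$$

This is the inner product identified in [1]. To select one field, we take the largest $a_j$.

**Record wrapper.** Give each in-bag record a real weight $\phi_i$ and take one step of size $2$ from $w=0$:

$$w(\phi)=\frac1m\sum_{i\in\text{in}}\phi_i(2y_i-1)z_i .\tag{3}$$

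The outer problem minimizes $L^{(out)}(w(\phi))$ subject to $\frac1m\sum_i\phi_i^2\le R^2$.

The feasible predictors form the set $\{\widehat\Sigma^{1/2}u:\|u\|\le R\}$, where $\widehat\Sigma=\frac1m\sum_{i\in\text{in}}z_iz_i^\top$ is a multiple of $\nabla^2L^{(in)}(0)$. Hence both wrappers use only the two functions $L^{(in)}$ and $L^{(out)}$.

### 5.2 What the Training Loss Conceals

**Theorem 1 (Signal and noise are confounded).** *Let $\mathcal X$ be a finite subset of a lattice whose vectors $z=(1,x)$ span the parameter space. Let $P_0,\dots,P_k$ be laws with full support on $\mathcal X\times\{0,1\}$, sharing the law of $x$ and the vector $\mathbb E[yz]$. Let $g$ be the gradient of one record at a fixed parameter, and let $V_l$ be its covariance under $P_l$. Take any $V$ with $V\succeq V_l$ for all $l$.*

*For every $\varepsilon>0$, there are centered Gaussian random signed measures $\nu_l$ of total mass zero such that:*

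1. *$\int g\,d\nu_l\sim N(0,V-V_l)$.*
2. *If we draw $\nu_l$ and then $n$ records from $P_l+\nu_l/\sqrt n$, the laws of $\mathcal S$ for any two values of $l$ are within $\varepsilon$ in total variation for all large $n$.*

The perturbation moves the population gradient, so it is a real signal. Populations with more signal and less noise thus look the same as populations with less signal and more noise.

**Remark 1.** Let $p(x)$ be the prediction at the fixed parameter. Then $gg^\top=[y(1-2p)+p^2]zz^\top$. If every entry of $(1-2p)zz^\top$ is affine on $\mathcal X$, the empirical gradient covariance can be computed from $\mathcal S$.

Otherwise, take a non-affine entry and its residual after regression on $z$. Adding a small multiple of this residual to the click probability preserves $\mathbb E[yz]$ and changes the gradient covariance. So outside the affine case, the obstruction occurs at every law with full support.

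### 5.3 Selection Result

**Theorem 2 (Sharp thresholds for cross-entropy).** *Consider the model of Section 3.3 with $d$, $T$ and $M\ge3$ fixed. The following bounds hold asymptotically as $n\to\infty$.*

1. *For every $\varepsilon>0$, there is a prior on instances, with $l=J$ uniform and $\lambda\sim(1-r)\chi^2_M$, under which every in-bag rule identifies $J$ with probability at most $1/d+\varepsilon$. Every in-bag linear predictor has expected share at most $1/d+\varepsilon$.*
2. *On every instance with $\lambda>(1-r)M$, the in-bag rule that chooses the largest block of $\nabla\widehat L(w_0)$ errs with probability at most*
$$\frac{16\lambda+8dM}{(\lambda-(1-r)M)^2}.$$
3. *On every instance, the score (2) errs with probability at most $16(\lambda+dM)/\lambda^2$. If $l=J$, the trained field wrapper has expected share at least $1-(4rM+2d+2)/\lambda$.*
4. *For every $\tau>0$, there is a prior on instances, with $J$ uniform and $\lambda\sim\tau\chi^2_M$, under which every rule using the individual records identifies $J$ with probability at most $1/d+\tau\sqrt M/2$.*

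For fixed $d,T$ and large $M$, the strength that guarantees selection is therefore $(1-r+o(1))M$ for in-bag rules. It is of order $\sqrt M$ for the wrapper, and also for the best unrestricted rule.

The gap extends to prediction. Under the prior in statement 1, the wrapper's expected share is at least

$$1-\frac{4rM+2d+2}{(1-r)(M-2)}.$$

This approaches one when the click rate and $d/M$ are small. In-bag rules capture at most about $1/d$.

### 5.4 Generalization Result

We now turn to finite samples and effects of constant size. Let $\Sigma=\mathbb E[zz^\top]$.

**Assumption 1.** Either the loss is cross-entropy, in which case we put $\kappa=1$, or it is squared loss and $\|\langle u,z\rangle\|_{L^4}\le\kappa\|\langle u,z\rangle\|_{L^2}$ for all $u$.

**Theorem 3 (One split suffices).** *Under Assumption 1, fix $\varepsilon\in(0,1)$ and $B\ge1$. There is $C=C(\varepsilon,\kappa)$ such that, if $n\ge CB^4\operatorname{tr}\Sigma^2$, the record wrapper with $R=8B^2\varepsilon^{-3/2}$ satisfies*

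$$L(\widehat w)\le\min_{\|w\|\le B}L(w)+\varepsilon$$

*with probability at least $1-\varepsilon$. The minimizer of $\widehat L$ over $\|w\|\le B$ has the same guarantee if $n\ge CB^2\operatorname{tr}\Sigma$.*

Here $\operatorname{tr}\Sigma=\mathbb E\|z\|^2$ measures the size of one record. In contrast, $\operatorname{tr}\Sigma^2=\mathbb E\langle z,z'\rangle^2$ measures the overlap between two independent records. The next theorem shows that in-bag rules cannot replace size by overlap.

**Theorem 4 (The training loss does not suffice).** *For every $\varepsilon\in(0,1)$, there are $B$ and $n_0$ such that the following holds whenever $n_0\le n\le\sqrt M$.*

*Take any randomized rule that receives the count, sum and Gram matrix of the features in each label class and returns $(b,\theta)$. There is a mixture of six spherical Gaussians on $\mathbb R^M$, with balanced labels, such that:*

1. *Assumption 1 holds for squared loss with $\kappa=3$, while $\operatorname{tr}\Sigma^2\le25$ and $\operatorname{tr}\Sigma\le\sqrt M+4$.*
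2. *Some predictor of norm at most $B$ has squared loss at most $\varepsilon$.*
3. *With probability at least $1-\varepsilon$, the rule's output satisfies $|\operatorname{Corr}(\langle\theta,x\rangle,y)|\le\varepsilon$.*

A constant score is assigned correlation zero. Statement 3 forces a loss of at least $(1-\varepsilon^2)/8$, whereas always predicting $1/2$ has loss $1/8$.

Now fix $\varepsilon\le1/20$ and consider the class described by statements 1 and 2. The wrapper attains loss $2\varepsilon$ from a number of records independent of $M$. The sample size beyond which an in-bag rule can always do so is $\Theta(\sqrt M)$.

The lower bound covers ridge regression, the Lasso and best-subset regression, tuned by any function of the squared training loss. It also covers linear discriminants and filters based on class means and variances.

### 5.5 Computational Efficiency

Both outer problems are convex. With $p$ features, an outer gradient costs $O(np)$ operations, as does a gradient of the training loss. The statistical advantage therefore requires neither a subset search nor a converged inner problem.

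## 6 Conclusion

For linear heads, the premise of Meta-Wrapper holds in a strong form: a split can supply information that is absent from the training loss. With cross-entropy and weak signals, it improves the selection threshold by a factor of order $\sqrt M$. With squared loss, it can reduce the sample requirement from order $\sqrt M$ to a constant. One inner step suffices in both settings. Multilayer heads can expose more of the sample through their loss functions, and comparable lower bounds for them remain open.

## References

[1] T. Cao, Q. Xu, Z. Yang, Q. Huang, "Meta-Wrapper: Differentiable wrapping operator for user interest selection in CTR prediction," *IEEE TPAMI*; arXiv:2206.14647.

[2] G. Zhou et al., "Deep interest network for click-through rate prediction," *KDD*, 2018.

[3] R. Kohavi, G. John, "Wrappers for feature subset selection," *Artificial Intelligence*, 1997.

[4] I. Guyon, A. Elisseeff, "An introduction to variable and feature selection," *JMLR*, 2003.

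[5] M. Kearns, Y. Mansour, A. Ng, D. Ron, "An experimental and theoretical comparison of model selection methods," *Machine Learning*, 1997.

[6] Y. Zhang, M. Wainwright, M. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electron. J. Stat.*, 2017.

[7] I. Amir, Y. Carmon, T. Koren, R. Livni, "Never go full batch (in stochastic convex optimization)," *NeurIPS*, 2021.

[8] K. Takeuchi, "Distribution of informational statistics and a criterion of model fitting," *Suri-Kagaku*, 1976.

[9] M. Stone, "An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion," *JRSS B*, 1977.

[10] H. White, "Maximum likelihood estimation of misspecified models," *Econometrica*, 1982.

[11] D. Andrews, "Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors," *J. Econometrics*, 1991.

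[12] A. Zhang, T. Cai, Y. Wu, "Heteroskedastic PCA: Algorithm, optimality, and applications," *Ann. Statist.*, 2022.

[13] P. Patil, Y. Wei, A. Rinaldo, R. Tibshirani, "Uniform consistency of cross-validation estimators for high-dimensional ridge regression," *AISTATS*, 2021.

[14] S. X. Chen, Y.-L. Qin, "A two-sample test for high-dimensional data with applications to gene-set testing," *Ann. Statist.*, 2010.

[15] W. Kong, G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[16] Y. Ingster, I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[17] M. Ren, W. Zeng, B. Yang, R. Urtasun, "Learning to reweight examples for robust deep learning," *ICML*, 2018.

[18] Z. Du, J. Zhao, B. A. Li, "On the difficulty of learning a meta-network for training data selection," arXiv:2606.00571.

[19] M.-F. Balcan, A. Blum, N. Srebro, "A theory of learning with similarity functions," *Machine Learning*, 2008.

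[20] S. Shalev-Shwartz, S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

## Appendix: Proofs

We establish three lemmas and then prove the theorems in order.

**Lemma 1.** *Let $t$ be a vector-valued function on a finite set. Suppose that the differences of its values generate a lattice $\mathbb L$ of rank $k$ and covolume $c$. Let $P$ have full support, and let $\mu$ and $K$ be the mean and covariance of $t$ under $P$. Let $\nu$ be a centered Gaussian signed measure of mass zero, and put $K'=\operatorname{Cov}(\int t\,d\nu)$.*

*Draw $\nu$ and then $n$ records from $P+\nu/\sqrt n$. The sum $Z_n=n^{-1/2}\sum_i(t_i-\mu)$ lies on the grid $\mathbb L_n=n^{-1/2}(nt_0-n\mu+\mathbb L)$, where $t_0$ is any value of $t$, and*

$$\sum_{s\in\mathbb L_n}\big|\Pr(Z_n=s)-cn^{-k/2}\gamma_{K+K'}(s)\big|\to0 .$$

*Here $\gamma_K$ is the centered Gaussian density with covariance $K$ on the span of $\mathbb L$.*

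*Proof.* Fix $\nu$ and put $a=\int t\,d\nu$. The characteristic function $\chi_n$ of one record satisfies

$$1-|\chi_n(u)|^2=\mathbb E[1-\cos\langle u,t-t'\rangle],$$

where $t'$ is an independent copy. For large $n$, all atom probabilities are bounded below. Since the differences generate $\mathbb L$, this expression is at least a constant times $\|u\|^2$ on the Voronoi cell of $2\pi\mathbb L^*$.

Apply Fourier inversion on that cell and rescale $u$ by $\sqrt n$. Dominated convergence gives

$$\sup_{s\in\mathbb L_n}\big|c^{-1}n^{k/2}\Pr(Z_n=s\mid\nu)-\gamma_K(s-a)\big|\to0 .$$

The corresponding $\ell_1$ distance therefore vanishes on bounded sets. A large bounded set carries almost all the Gaussian mass, and hence almost all the mass of $Z_n$. So the full $\ell_1$ distance vanishes.

The Gaussian Riemann sums are bounded uniformly in $a$ and $n$. We may thus average over $\nu$, using $\mathbb E\gamma_K(s-a)=\gamma_{K+K'}(s)$. ∎

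In particular, for two such experiments with the same $t$ and $\mu$, the total variation distance converges to that of their Gaussian limits.

**Lemma 2.** *In Section 3.3, the gradient $g$ has mean zero under $P_l$ and covariance*

$$V_l=\operatorname{diag}\big(q(1-q),v_1I,\dots,v_dI\big),\qquad v_j=\begin{cases}rv,&j=l,\\ v,&j\ne l.\end{cases}$$

*For any instance, the function $\Gamma_n(u)=2n[L(w_0)-L(w_0+u/\sqrt n)]$ converges uniformly on bounded sets to $-2\langle h,u\rangle-u^\top V_0u$. For large $n$, the sets $\{\Gamma_n\ge0\}$ lie in a fixed ball.*

*Proof.* Given the history lengths, the fields are centered and independent of each other and of $y$. Together with $\mathbb Ey=q$, this gives the zero mean, the block structure and $v_j=\mathbb E[(y-q)^2/T_j]$.

For $j\ne l$, this equals $q(1-q)(1+q)/2=v$. At click probability $p$, we have $\mathbb E(y-q)^2=p(1-2q)+q^2$. Hence

$$v_l=q^2(1-q)+q^2(1-q)^2=rv .$$

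The gradient of $L$ at $w_0$ is $h/\sqrt n$, and its Hessian tends to $q(1-q)\mathbb E[zz^\top]=V_0$. Taylor's formula gives the stated limit. That limit is negative on a large sphere. Since $\Gamma_n$ is concave and vanishes at zero, the last claim follows. ∎

**Lemma 3.** *Under Assumption 1, let $\mathcal K$ be a fixed compact convex set, and let $\widetilde w\in\mathcal K$ satisfy $L(\widetilde w)\le3/2$. Let $\widehat w$ minimize the empirical loss of $m$ records over $\mathcal K$. With independent uniform signs $\sigma_i$, put*

$$\mathcal R=\mathbb E\sup_{w\in\mathcal K}\frac1m\sum_i\sigma_i\langle w,z_i\rangle .$$

*For $\varepsilon\in(0,1)$, we have*

$$\Pr\big(L(\widehat w)>L(\widetilde w)+\varepsilon/2\big)\le\varepsilon/4+C(\varepsilon,\kappa)\mathcal R .$$

*Proof.* For squared loss, define $\ell_c=\min(\ell,c^2/2)$, which is $c$-Lipschitz in the score. If $L(w)\le2$, the score has $L^2$ norm at most $5/2$, so the residual has $L^4$ norm at most $3\kappa$. Thus

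$$0\le L(w)-L_c(w)\le e:=81\kappa^4/(2c^2).$$

Choose $c$ so that $e\le\varepsilon^2/16$. For cross-entropy, take $\ell_c=\ell$, $c=1$ and $e=0$.

Symmetrization and contraction [20, Lemmas 26.2 and 26.9] bound the expected supremum of each of $\pm(L_c-\widehat L_c)$ by $2c\mathcal R$. The oscillation $\Omega$ of $L_c-\widehat L_c$ on $\mathcal K$ therefore has mean at most $4c\mathcal R$.

On the failure event, convexity gives a point $w'$ between $\widetilde w$ and $\widehat w$ with $L(w')=L(\widetilde w)+\varepsilon/2$ and $\widehat L(w')\le\widehat L(\widetilde w)$. Consequently,

$$\Omega+(\widehat L-\widehat L_c)(\widetilde w)\ge\varepsilon/2-e\ge\varepsilon/4 .$$

The left side is nonnegative and has mean at most $4c\mathcal R+e$. Markov's inequality completes the proof. ∎

### Proof of Theorem 1

Let $t=(e_x,g)$, where $e_x$ is the indicator vector of $x\in\mathcal X$. This is an invertible linear image of $(e_x,yz)$. Its differences therefore generate a lattice, and $\sum_it_i$ is equivalent to $\mathcal S$. The mean of $t$ is the same under every $P_l$.

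The differences span the space $\mathcal H=\{(a,h):\sum_xa_x=0\}$. Choose a linear map $(a,h)\mapsto\nu(a,h)$ from $\mathcal H$ to measures of mass zero such that $\int t\,d\nu(a,h)=(a,h)$.

Let $\zeta$ be standard Gaussian on $\{\sum_xa_x=0\}$, and independently let $h_l\sim N(0,V-V_l)$. For a constant $s$, set $\nu_l=\nu(s\zeta,h_l)$. Statement 1 is immediate.

By Lemma 1, it suffices to compare centered Gaussians with covariances

$$\operatorname{Cov}_{P_l}(t)+\operatorname{diag}(s^2I,\,V-V_l).$$

Divide the first block of coordinates by $s$, which preserves total variation. As $s\to\infty$, every covariance tends to $\operatorname{diag}(I,V)$. This limit is nonsingular on $\mathcal H$, since $V\succeq\mathbb E_{P_l}[\operatorname{Var}(y\mid x)zz^\top]\succ0$. Taking $s$ large proves statement 2. ∎

### Proof of Theorem 2

**Proof of Statement (1).** Apply Theorem 1 with $V=V_0$. By Lemma 2, the matrix $V-V_J$ equals $(1-r)vI$ on field $J$ and vanishes elsewhere. Thus $P_J+\nu_J/\sqrt n$ is an instance with $\lambda\sim(1-r)\chi^2_M$.

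The $d$ laws of $\mathcal S$ are each within $\varepsilon$ of a common law. So the probability of identifying a uniform $J$ is at most $1/d+\varepsilon$.

For prediction, let $u_\theta$ denote the part of $u$ other than the bias. We have

$$-2\langle h,u\rangle-u^\top V_0u\le2\|h\|\|u_J\|-v\|u_\theta\|^2\le\lambda\frac{\|u_J\|^2}{\|u_\theta\|^2}.$$

By Lemma 2, the share of $(b,\theta)$ is at most $\|\theta_J\|^2/\|\theta\|^2+o(1)$, uniformly in $(b,\theta)$. When $\theta=0$, interpret the ratio as $1/d$.

Choosing field $j$ with probability $\|\theta_j\|^2/\|\theta\|^2$ is itself an in-bag rule. The selection bound and bounded convergence over the prior now give the claim.

**Proof of Statement (2).** By the central limit theorem, $n\|\nabla_j\widehat L(w_0)\|^2/v$ converges jointly over $j$ to $\|h_j+\sqrt{v_j}\,\xi_j\|^2/v$, where the $\xi_j$ are standard Gaussian.

For $j=J$, the limit has mean at least $\lambda+rM$ and variance at most $4\lambda+2M$. For every other $j$, its mean is at most $M$ and its variance is at most $2M$. Apply Chebyshev's inequality with deviation $(\lambda-(1-r)M)/2$ and sum over the fields.

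**Proof of Statement (3).** Estimating the click rate changes each field gradient by $O_P(1/n)$. Hence $\sqrt n(g_j^{(in)},g_j^{(out)})$ converges jointly to

$$(\widehat h_j,h'_j)=\big(h_j+\sqrt{2v_j}\,\xi_j,\ h_j+\sqrt{2v_j}\,\xi_j'\big),$$

with independent standard Gaussian vectors. The variable $\langle\widehat h_j,h_j'\rangle/v$ has mean $\lambda\mathbf 1_{j=J}$ and variance at most $4\lambda\mathbf 1_{j=J}+4M$. Chebyshev's inequality with deviation $\lambda/2$ gives the selection bound.

For the trained wrapper, write $w=w_0+u/\sqrt n$. Each $u_j$ ranges over the ray generated by $-g_j^{(in)}$. By Skorokhod's representation, we may assume that the normalized cell frequencies of both halves converge almost surely.

In the ray lengths and the bias, the centered and rescaled outer objectives are convex and converge locally uniformly to a strictly convex quadratic. Their minimizers therefore converge. In the limit, $-vu_j$ is the projection $\pi_j(h_j')$ onto the ray of $\widehat h_j$, and $u_b\sim N\big(0,2/(q(1-q))\big)$.

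Lemma 2 shows that $\lambda-\Gamma_n(u)$ converges to

$$\mathcal E=q(1-q)u_b^2+\frac1v\sum_j\|h_j-\pi_j(h'_j)\|^2 .$$

The bias and each field $j\ne J$ contribute at most $2$ in expectation. For field $J$,

$$\|h_J-\pi_J(h_J')\|\le\|h_J-\widehat h_J\|+\frac{|\langle\widehat h_J,h_J'-h_J\rangle|}{\|\widehat h_J\|}.$$

When $l=J$, this field contributes at most $4rM+4r\le4rM+2$. Thus $\mathbb E\mathcal E\le4rM+2d+2$. The limiting share is at least $1-\mathcal E/\lambda$, as required.

**Proof of Statement (4).** Take $l=0$ and $d\nu=v^{-1}\langle h,g\rangle\,dP_0$, where $h\sim N(0,\tau vI)$ on field $J$. Then

$$\int g\,d\nu=h,\qquad\int(d\nu/dP_0)^2\,dP_0=\|h\|^2/v .$$

Apply Lemma 1 to the counts of all cells $(x,y)$, which form a sufficient statistic. After whitening, the Gaussian limit differs from that under $P_0$ only by having variance $1+\tau$ in $M$ directions.

The relative entropy between these limits is $\frac M2(\tau-\log(1+\tau))\le M\tau^2/4$. Pinsker's inequality bounds their total variation distance by $\tau\sqrt M/2$. This holds for every $J$, which proves the claim. ∎

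### Proof of Theorem 3

Put $F=\operatorname{tr}\Sigma^2$, $\eta=\varepsilon/(4B^2)$ and $L^*=\min_{\|w\|\le B}L(w)$. Let $w_\eta$ minimize $L(w)+\frac\eta2\|w\|^2$, and define its residual by $s=y-\psi'(\langle w_\eta,z\rangle)$. Then

$$L(w_\eta)\le L^*+\varepsilon/8,\qquad w_\eta=\mathbb E[sz]/\eta,\qquad\mathbb Es^2\le1 .$$

In (3), the weights $\phi_i=(2y_i-1)s_i/\eta$ give an unbiased estimate $\widetilde w$ of $w_\eta$. Since $R=2/(\eta\sqrt\varepsilon)$, Markov's inequality shows that these weights are feasible with probability at least $1-\varepsilon/4$.

Writing $\|u\|_\Sigma^2=u^\top\Sigma u$, we have

$$\mathbb E\|\widetilde w-w_\eta\|_\Sigma^2\le\frac{\mathbb E[s^2z^\top\Sigma z]}{\eta^2m}\le\frac{9\kappa^4F}{\eta^2m}.\tag{4}$$

For cross-entropy, the last step follows from $|s|\le1$. For squared loss, use $\|s\|_{L^4}\le3\kappa$ and $\|z^\top\Sigma z\|_{L^2}\le\kappa^2F$. The latter follows from Minkowski's inequality in an eigenbasis of $\Sigma$.

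Since $0\le\psi''\le1$,

$$L(\widetilde w)\le L(w_\eta)+\|\widetilde w-w_\eta\|_\Sigma+\tfrac12\|\widetilde w-w_\eta\|_\Sigma^2 .$$

For large $C$, (4) therefore gives $L(\widetilde w)\le L^*+\varepsilon/2\le3/2$ with probability at least $1-\varepsilon/4$.

Condition on the in-bag half and apply Lemma 3 to the feasible ellipsoid. Its Rademacher average is at most $R\sqrt{\operatorname{tr}(\widehat\Sigma\Sigma)/m}$, whose expectation is at most $R\sqrt{F/m}$. For large $C$, the total failure probability is at most $\varepsilon$.

For the in-bag minimizer, apply Lemma 3 to the ball of radius $B$, with the population minimizer as $\widetilde w$. Its Rademacher average is at most $B\sqrt{\operatorname{tr}\Sigma/n}$. ∎

### Proof of Theorem 4

The construction gives each class three hidden subgroups. Their slightly different noise levels cancel an important covariance term in the sample moments. The orientation of that term is then invisible to the rule.

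Fix $\rho=(\varepsilon/40)^2$. All $o(1)$ terms refer to $n\to\infty$ and are uniform over $M\ge n^2$ and over the rule.

**Step 1: A random population.** Let the type $a=(y,\sigma)$ be uniform on $\{0,1\}\times\{-1,0,1\}$, and index $\mathbb R^6$ by types. Let $\Pi_0$ project onto the vectors that depend only on $y$, and put $\Pi_1=I-\Pi_0$. The range of $\Pi_1$ is the sum of two planes, one for each class.

Let $S=\operatorname{diag}(\sigma)$, so that $\Pi_0S\Pi_0=0$. Draw $G$ uniformly from the symmetric matrices of operator norm at most one, and set

$$Z=4\rho^2\Pi_0+\Pi_1+\rho^3G,\qquad A=Z+\rho S .$$

The inequality $2\rho st\le2\rho^2s^2+t^2/2$ gives $A\succeq\rho^2I$. Also $A\preceq2I$.

Draw $U\in\mathbb R^{M\times6}$ with independent $N(0,A/M)$ rows, and call its columns $u_a$. With $\delta=n/(6\sqrt M)\le1/6$, define the population by

$$x\mid a\sim N\big(u_a,\ (1-\delta\rho\sigma)M^{-1/2}I_M\big).$$

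With probability $1-o(1)$, we have $\frac12\rho^2I\preceq U^\top U\preceq3I$. On this event,

$$\Sigma=\frac16\sum_a(1,u_a)(1,u_a)^\top+M^{-1/2}\operatorname{diag}(0,I_M)$$

has trace at most $4+\sqrt M$ and Frobenius norm at most $5$.

Every Gaussian variable satisfies $\mathbb Et^4\le3(\mathbb Et^2)^2$. An equal mixture of six satisfies the same inequality with constant $18$, so $\kappa=3$ is valid.

Finally, there is $\theta^*$ with $\langle\theta^*,u_a\rangle=y-\frac12$ for every type and $\|\theta^*\|^2\le3/\rho^2$. The predictor $(0,\theta^*)$ has loss $\|\theta^*\|^2/(2\sqrt M)=o(1)$. Statements 1 and 2 thus hold on this event, with $B=2/\rho$.

**Step 2: The information given to the rule.** Condition on the types. Let $n_a$ be their counts and $n_y$ the class sizes, and put $D=\operatorname{diag}(\sqrt{6n_a/n})$. We may restrict attention to the event $\|D-I\|\le n^{-1/3}$, which has probability $1-o(1)$.

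Let $Y\in\mathbb R^{6\times M}$ have rows $\sqrt{n_a}\,\bar x_a$, where $\bar x_a$ is the sample mean of type $a$. Let $W$ collect the scatter matrices within types. By Gaussianity, $W$ is independent of $(G,U,Y)$. Given $A$, the columns of $Y$ are independent centered Gaussians with covariance

$$M^{-1/2}\Lambda,\qquad\Lambda=I+\delta(DAD-\rho S).$$

Choose an orthogonal matrix $Q=I+o(1)$, block diagonal by class, that sends each vector $(\sqrt{n_{y,\sigma}/n_y})_\sigma$ to $(1,1,1)/\sqrt3$.

The class sums are determined by $\Pi_0QY$. The Gram matrix of class $y$ is $(QY)_y^\top(QY)_y$ plus its within-type scatter. Consequently, the rule's input is unchanged if we multiply $QY$ by any matrix $O$ that fixes the range of $\Pi_0$ and rotates each of the two planes.

**Step 3: A hidden rotation.** The columns of $QY$ have covariance $M^{-1/2}(I+\delta Z')$, where

$$Z'=Q\big(D(Z+\rho S)D-\rho S\big)Q^\top.\tag{5}$$

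This affine function of $Z$ tends to the identity map. Since $Z$ is uniform on a fixed convex body with nonempty interior, the laws of $Z'$ and $Z$ are within $o(1)$ in total variation.

The law of $Z$ is invariant under the rotations of Step 2. At a cost of $o(1)$ in total variation, we may therefore generate

$$Z'=O^\top Z^\circ O .$$

Here $Z^\circ$ has the law of $Z$, and $O$ is independent of it and rotates the two planes by independent uniform angles. We recover $A=Z+\rho S$ by inverting (5) and generate $U$ and the data as before. For large $n$, this matrix satisfies $0\prec A\preceq3I$.

In this modified experiment, the columns of $Y^\circ=OQY$ have covariance $M^{-1/2}(I+\delta Z^\circ)$, whatever the value of $O$. The rule's input is a function of $Y^\circ$, $W$ and the counts. Hence $O$ is independent of $(Z^\circ,Y^\circ,\theta)$.

**Step 4: The population scores.** Let $f=U^\top\theta$ be the vector of mean scores of the six types. Gaussian conditioning gives

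$$\mathbb E[U^\top\mid A,Y]=\sqrt{\frac n{6M}}\,AD\Lambda^{-1}Y .$$

Conditionally, the rows of $U$ remain independent and have covariance at most $A/M$. It follows that

$$f=ADQ^\top\xi+e,\qquad\xi=O^\top\xi^\circ,\qquad\xi^\circ=\sqrt{\frac n{6M}}\,(I+\delta Z^\circ)^{-1}Y^\circ\theta .$$

The vector $\xi^\circ$ is independent of $O$. The remainder satisfies $\mathbb E[\|e\|^2\mid\theta]\le18\|\theta\|^2/M$. For large $n$,

$$ADQ^\top=4\rho^2\Pi_0+\Pi_1+\rho S+E,\qquad\|E\|\le2\rho^3.\tag{6}$$

Both $p=\rho S\Pi_0\xi$ and $\Pi_1\xi$ lie in the sum of the two planes. Let $\alpha$ be the largest norm among their four planar components. These norms do not depend on $O$. Since $\|p\|=\rho\sqrt{2/3}\,\|\Pi_0\xi\|$, we have

$$\rho\|\Pi_0\xi\|\le\sqrt3\,\alpha,\qquad\|\Pi_1\xi\|\le\sqrt2\,\alpha,\qquad\|E\xi\|\le6\rho^2\alpha .$$

Consider a plane that attains $\alpha$. In that plane, $p$ is fixed while $\Pi_1\xi$ is uniformly rotated. If either component is zero, their sum has norm $\alpha$. Otherwise, their sum has norm at least $\alpha|\sin\omega|$ for a uniform angle $\omega$. Thus

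$$\|p+\Pi_1\xi\|\ge\sqrt\rho\,\alpha$$

with probability at least $1-\sqrt\rho$. On this event, (6) yields

$$\|\Pi_0(f-e)\|\le10\rho\alpha,\qquad\|\Pi_1(f-e)\|\ge(\sqrt\rho-3\rho)\alpha\ge\tfrac12\sqrt\rho\,\alpha .$$

Therefore

$$\|\Pi_0f\|\le20\sqrt\rho\,\|\Pi_1f\|+2\|e\|.\tag{7}$$

**Step 5: The correlation.** The case $\theta=0$ is immediate, so assume $\theta\ne0$. The between-class variance of $\langle\theta,x\rangle$ is at most $\|\Pi_0f\|^2/6$. Its average within-class variance is $\|\Pi_1f\|^2/6+\|\theta\|^2/\sqrt M$. By (7),

$$|\operatorname{Corr}(\langle\theta,x\rangle,y)|\le20\sqrt\rho+M^{1/4}\frac{\|e\|}{\|\theta\|}.$$

The first term equals $\varepsilon/2$. The second has mean square at most $18/\sqrt M=o(1)$. Returning to the original experiment, the correlation exceeds $\varepsilon$ in absolute value with probability at most $\varepsilon/40+o(1)$.

This probability is averaged over populations, which satisfy statements 1 and 2 with probability $1-o(1)$. For $n\ge n_0$, at least one such population therefore also satisfies statement 3. ∎
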